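\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\w}{\widehat}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wi}{\mathcal{W}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\Ey}{\mathbb{E}_{\mathbf y}}
\newcommand{\Py}{\mathbb{P}_{\mathbf y}}

\title{A short proof, and a correction, of the fast convergence rate of a plug-in classifier for SDE paths under low-noise conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ella-Mintsa (arXiv:2603.00827) states that a Nadaraya--Watson plug-in classifier for diffusion paths with $\beta$-H\"older drifts has excess risk $O(\log^4(N)N^{-2\beta/(2\beta+1)})$. The argument rests on a low-noise condition that is claimed for the whole model. For the same classifier and every $\beta\ge1$, we give a short proof that the low-noise condition implies this bound, with $\log^2(N)$ in place of $\log^4(N)$. The proof estimates a single moment, of order $\log N$. We verify the condition for all drifts and almost every law of the label, and for every law of the label unless the drifts satisfy an explicit differential identity. Some exception is unavoidable, because the unconditional statement is false: for each $\beta>5/2$ we exhibit an admissible model in which both the condition and the bound fail.
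\end{abstract}

\section{Introduction}

We consider the prediction of a label $Y\in\{0,1\}$ from a discretely observed diffusion path $X$ whose drift $b_Y^*$ is unknown. A plug-in rule estimates the two drifts and the law of $Y$ from $N$ labelled paths, and inserts the estimates into the Bayes rule. A drift of smoothness $\beta$ can be estimated at rate $N^{-\beta/(2\beta+1)}$. The question is whether the excess risk of the rule is of the order of the square of this rate.

\subsection{Generality and related works}

Low-noise conditions originate with Mammen and Tsybakov \cite{MT}. Audibert and Tsybakov \cite{AT} showed that they turn pointwise deviation bounds into fast rates for plug-in rules, and we use their splitting of the excess risk. Gadat, Gerchinovitz and Marteau \cite{GGM} obtained fast rates in the white noise model. For space-dependent drifts, plug-in rules are studied without a low-noise condition in \cite{DDM,DDET,EM0}, and empirical risk minimization is studied with one in \cite{DE}.

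Our subject is the main theorem of Ella-Mintsa \cite[Theorem 3.5]{EM}, which concerns the rule built on the drift estimator of Marie and Rosier \cite{MR}. Its proof has two ingredients. One is an exponential inequality for the estimator in supremum norm. The other is a low-noise inequality \cite[Proposition 2.4]{EM}, argued by Malliavin calculus.

The closest later work is that of Meng and Rei\ss{} \cite{MeR}. They obtain fast rates for Ornstein--Uhlenbeck paths, whose log-likelihood ratio is a Gaussian quadratic form. They point out that an integrability condition needed by the Malliavin argument of \cite{EM} can fail for opposite linear drifts. They also note that, in their model, the margin exponent one can be lost for unequal class probabilities \cite[Remark 2.3]{MeR}. Our counterexample localizes this phenomenon to compactly supported drifts. What we add to it is a lower bound on the risk of the classifier itself.

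\subsection{Main contributions}

\begin{enumerate}
\item Under the low-noise condition, we bound the excess risk by $C\log^2(N)N^{-2\beta/(2\beta+1)}$ (Theorem~\ref{thm:upper}). The new path is independent of the learning sample, so a moment bound for the drift estimator at a \emph{fixed} point passes directly to the log-likelihood ratio. No supremum over the space variable has to be controlled, and no stochastic integral has to be truncated. The proof occupies Sections~\ref{sec:p1} and~\ref{sec:p2}, together with the short Lemma~\ref{lm:density}.

\item We prove the low-noise condition without Malliavin calculus (Proposition~\ref{prop:margin}). For almost every law of $Y$ this takes three lines. A longer argument covers every law of $Y$ when the drifts are non-degenerate in the sense of Section~\ref{sec:ln}.

\item Theorem 3.5 of \cite{EM} does not list the low-noise condition among its hypotheses. We do not prove that unconditional statement, since it is false, as is \cite[Proposition 2.4]{EM} (Theorem~\ref{thm:counter}).

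\item We recover the minimax lower bound \cite[Theorem 3.6]{EM} from two hypotheses instead of a hypercube (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:setting} describes the model and the low-noise condition. The results are stated in Section~\ref{sec:main}, discussed in Section~\ref{sec:conclusion} and proved in Section~\ref{sec:proofs}. The two auxiliary statements of Section~\ref{sec:setting} are proved in the appendix.

\section{Statistical setting}\label{sec:setting}

Let $\P(Y=i)=p_i^*\in(0,1)$ for $i\in\{0,1\}$, let $W$ be a Brownian motion independent of $Y$, and let
\begin{equation}\label{eq:model}
dX_t=b_Y^*(X_t)\,dt+dW_t,\qquad t\in[0,T],\qquad X_0=x_0 .
\end{equation}
The risk of a classifier $g$ is $\mathcal R(g)=\P(g(X)\neq Y)$.

\subsection{Notations and definitions}

The learning sample consists of $N$ independent copies $(X^j,Y_j)$ of $(X,Y)$, which are also independent of $(X,Y)$. Of these, $N_i$ have label $i$. Paths are observed with step $\Delta_n=T/n$, and $\xi(t)$ is the last grid point not exceeding $t$. Throughout,
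\[
\Delta_n=O(N^{-2}),\qquad h=N^{-1/(2\beta+1)},\qquad r=h^\beta=(Nh)^{-1/2},\qquad q=\log N .
\]
The step and the bandwidth $h$ are those of \cite[Theorem 3.5]{EM}. We also use the following conventions.
\begin{itemize}
\item A vector $\mathbf y$ of training labels is \emph{typical} if $|N_1/N-p_1^*|\le r$. The symbols $\Py$, $\Ey$ and $\|\cdot\|_s$ denote probability, expectation and $L^s$ norm given $(Y_1,\dots,Y_N)=\mathbf y$.
\item $\Wi$ is the law of Brownian motion started at $x_0$, and $\P_X$ is the law of $X$.
\item For $s>0$, $\lfloor s\rfloor$ is the greatest integer strictly below $s$. The space $\Ho^s$ consists of the functions on $\R$ whose derivatives of orders $0,\dots,\lfloor s\rfloor$ are bounded, the last one being H\"older of exponent $s-\lfloor s\rfloor$. The space $\Ho^0$ consists of the bounded Borel functions. These spaces are Banach algebras, and they decrease as $s$ grows.
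\item Positive constants $c,C$ may depend on the model, on $\sup_NN^2\Delta_n$, and on the quantities $t_0,K,m$ below. They never depend on $N$, on $\mathbf y$, on the space variable or on the order of a moment.
\end{itemize}

\subsection{Assumptions}

The assumptions on the drifts are those of \cite{EM}. Fix $\beta\ge1$, $R>0$ and a compact interval $I$ with $x_0$ in its interior.

\begin{assumption}\label{ass:reg}
Each $b_i^*$ is supported in $I$ and has a derivative of order $\lfloor\beta\rfloor$ that is H\"older with exponent $\beta-\lfloor\beta\rfloor$ and constant $R$.
\end{assumption}

\begin{assumption}\label{ass:sep}
$b_0^*(x_0)\ne b_1^*(x_0)$.
\end{assumption}

Thus $b_i^*$ is Lipschitz and lies in $\Ho^\beta$, and the drifts differ on a set of positive measure. Put $V_i=(b_i^{*\prime}+b_i^{*2})/2\in\Ho^{\beta-1}$. By Girsanov's theorem, the law of $X$ given $Y=i$ has density $e^{F^i}$ with respect to $\Wi$, where
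\begin{equation}\label{eq:F}
F^i=\int_0^Tb_i^*(X_t)\,dX_t-\frac12\int_0^Tb_i^{*2}(X_t)\,dt
=\int_{x_0}^{X_T}b_i^*(x)\,dx-\int_0^TV_i(X_t)\,dt .
\end{equation}
The second equality is It\^o's formula, which holds for functions with a Lipschitz derivative \cite[Chapter VI]{RY}. The last expression is bounded, so
\begin{equation}\label{eq:equiv}
c\,\Wi\le\P_X\le C\,\Wi .
\end{equation}
Fix $t_0\in(0,T)$. Let $\Gamma_{i,t}$ be the density of $X_t$ given $Y=i$, and let $\zeta_i^*=(T-t_0)^{-1}\int_{t_0}^T\Gamma_{i,t}\,dt$.

\begin{lemme}\label{lm:density}
Under Assumption~\ref{ass:reg}, $\Gamma_{i,t}\le C$ for $t\in[t_0,T]$. Moreover, $\zeta_i^*\in\Ho^\beta$ and $\min_I\zeta_i^*>0$.
\end{lemme}

\subsection{Classification procedure}

The regression function is $\Phi^*(X)=\P(Y=1\mid X)=(1+e^{-L})^{-1}$, where
\[
L=\log(p_1^*/p_0^*)+F^1-F^0 ,
\]
and the Bayes rule is $g^*=\one_{L\ge0}$. Given estimators $\w b_i$, the plug-in rule is $\w g=\one_{\w L\ge0}$, where
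\[
\w L=\log(N_1/N_0)+\w F^1-\w F^0,\qquad
\w F^i=\int_0^T\w b_i(X_{\xi(t)})\,dX_t-\frac12\int_0^T\w b_i^{\,2}(X_{\xi(t)})\,dt .
\]
Since $2\Phi^*-1=\tanh(L/2)$, conditioning on $X$ and on the sample gives the usual formula for the mean excess risk:
\begin{equation}\label{eq:excess}
\mathcal E_N:=\E[\mathcal R(\w g)]-\mathcal R(g^*)=\E\big[\tanh(|L|/2)\,\one_{\w g\ne g^*}\big].
\end{equation}

\subsection{Low-noise conditions}\label{sec:ln}

The low-noise condition of \cite{EM} is $\P(0<|\Phi^*(X)-1/2|\le\varepsilon)=O(\varepsilon)$. Equivalently, there is a constant $C_0$ such that
\begin{equation}\label{eq:LN}\tag{LN}
\P(0<|L|\le\varepsilon)\le C_0\,\varepsilon\qquad\text{for all }\varepsilon>0 .
\end{equation}
Under Assumptions~\ref{ass:reg} and~\ref{ass:sep}, let $z_-<x_0<z_+$ be the zeros of $b_1^*-b_0^*$ nearest to $x_0$ on each side. We call the drifts \emph{degenerate} if
\[
U:=V_1-V_0=\tfrac12\big(b_1^{*\prime}-b_0^{*\prime}+b_1^{*2}-b_0^{*2}\big)
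\]
is almost everywhere constant on $(z_-,x_0)$, or almost everywhere constant on $(x_0,z_+)$.

\begin{prop}\label{prop:margin}
Let the drifts satisfy Assumption~\ref{ass:reg}.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:LN} holds for Lebesgue-almost every $p_1^*\in(0,1)$.
\item[(ii)] If Assumption~\ref{ass:sep} holds and the drifts are not degenerate, then \eqref{eq:LN} holds for every $p_1^*\in(0,1)$.
\end{enumerate}
\end{prop}

\section{Main results}\label{sec:main}

\subsection{Nonparametric estimation of the drift coefficients}

The kernel is as in \cite{EM}, and we write $K_h=h^{-1}K(\cdot/h)$.

\begin{assumption}\label{ass:kernel}
$K$ is Lipschitz and square integrable, hence bounded. With $\gamma=\lfloor\beta\rfloor+1$, it satisfies $\int(1+|v|^{\gamma+1})|K(v)|\,dv<\infty$, $\int K=1$ and $\int v^kK(v)\,dv=0$ for $1\le k\le\gamma$.
\end{assumption}

Let $\eta(t)=\max(t_0,\xi(t))$. Following \cite{MR,EM}, set
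\begin{align*}
\w\zeta_i(x)&=\frac{1}{N_i(T-t_0)}\sum_{j:\,Y_j=i}\int_{t_0}^TK_h(X^j_{\eta(t)}-x)\,dt,\\
\w{(b\zeta)}_i(x)&=\frac{1}{N_i(T-t_0)}\sum_{j:\,Y_j=i}\int_{t_0}^TK_h(X^j_{\eta(t)}-x)\,dX^j_t ,
\end{align*}
both being zero if $N_i\le1$. The drift estimator is
\[
\w b_i(x)=\frac{\w{(b\zeta)}_i(x)}{\w\zeta_i(x)}\,\one_{\w\zeta_i(x)\ge m}\,\one_{x\in S_i}.
\]
Here $m$ is any fixed level with $0<m<\min_i\min_I\zeta_i^*$, and $S_i$ is any Borel set with $\mathrm{Supp}(b_i^*)\subset S_i\subset I$. In \cite{EM}, the level comes from a non-sharp lower bound on $\zeta_i^*$, and $S_i=\mathrm{Supp}(b_i^*)$. The choice $S_i=I$ requires no knowledge of the supports.

\begin{theo}\label{thm:moment}
Under Assumptions~\ref{ass:reg} and~\ref{ass:kernel}, for large $N$, typical $\mathbf y$ and $i\in\{0,1\}$,
\[
\sup_{x\in\R}\big\|\w b_i(x)-b_i^*(x)\big\|_{2q}\le C\sqrt q\,r .
\]
\end{theo}

The supremum is outside the norm, so this is a statement about averages of real random variables. It takes the place of the exponential inequality \cite[Theorem 3.3]{EM}.

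\subsection{Upper bound on the excess risk of the plug-in classifier}

\begin{theo}\label{thm:upper}
Under Assumptions~\ref{ass:reg} and~\ref{ass:kernel} and condition \eqref{eq:LN}, for all $N\ge2$,
\[
\mathcal E_N\le C(1+C_0)\log^2(N)\,N^{-2\beta/(2\beta+1)} .
\]
\end{theo}

By Proposition~\ref{prop:margin}, the conclusion of \cite[Theorem 3.5]{EM} therefore holds for every $p_1^*$ when the drifts are not degenerate. For degenerate drifts it holds outside a null set of values of $p_1^*$.

\subsection{Lower bounds on the excess risk}

The null set just mentioned need not be empty.

\begin{theo}\label{thm:counter}
For every $\beta\ge1$ there are $\mathcal C^\infty$ drifts satisfying Assumptions~\ref{ass:reg} and~\ref{ass:sep}, and a value $p_1^*\in(0,1)$, for which \eqref{eq:LN} fails. If $\beta>5/2$, then in this fixed model, for all $K,m,S_i$ as above and all large $N$,
\[
\mathcal E_N\ge c\,\frac{N^{(2\beta-5)/(8\beta+4)}}{\log N}\;N^{-2\beta/(2\beta+1)} .
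\]
In particular, $\mathcal E_N$ is then not $O(\log^k(N)N^{-2\beta/(2\beta+1)})$ for any $k$.
\end{theo}

Let $\mathbf F(\beta,R)$ be the set of parameters $(b_0^*,b_1^*,p_0^*,p_1^*)$ satisfying Assumptions~\ref{ass:reg} and~\ref{ass:sep}.

\begin{theo}\label{thm:lower}
With the infimum taken over all classifiers $\widetilde g$ built from the learning sample,
\[
\inf_{\widetilde g}\sup_{\mathbf F(\beta,R)}\big\{\E[\mathcal R(\widetilde g)]-\mathcal R(g^*)\big\}\ge cN^{-1/2}\ge cN^{-2\beta/(2\beta+1)} .
\]
\end{theo}

This contains \cite[Theorem 3.6]{EM}. It also shows that no fast rate is uniform over $\mathbf F(\beta,R)$. The reason, familiar from \cite{GGM}, is that the two classes can be arbitrarily close. See \cite{EM0} for minimax rates without a low-noise condition.

\section{Conclusion}\label{sec:conclusion}

The fast rate follows from the low-noise condition and a pointwise moment bound. The condition holds for all parameters apart from exceptional values of $p_1^*$ attached to degenerate drifts, and it cannot be dropped. We have not decided whether the risk bound can also fail for $1\le\beta\le5/2$. Nor do we prove a matching lower bound over a class on which $C_0$ is fixed.

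\section{Proofs}\label{sec:proofs}

We use two classical inequalities, valid for all $s\ge2$.

First, a continuous local martingale with $M_0=0$ satisfies $\|M_T\|_s\le C\sqrt s\,\|\langle M\rangle_T^{1/2}\|_s$, with a universal constant \cite{CK}. The drift in \eqref{eq:model} is bounded, so Minkowski's inequality gives, for progressively measurable $H$,
\begin{equation}\label{eq:bdg}
\Big\|\int_0^TH_t\,dX_t\Big\|_s\le C\sqrt s\,\sup_t\|H_t\|_s,
\qquad \|X_t-X_u\|_s\le C\sqrt{s\,|t-u|}.
\end{equation}

Second, Rosenthal's inequality in the form of \cite[Theorem 4.1]{P} states that independent centred variables satisfy $\|\sum_jG_j\|_s\le C\big(\sqrt s\,\|\sum_jG_j\|_2+s\,\|\max_j|G_j|\|_s\big)$, again with a universal constant. For the mean $\overline G$ of $k$ independent copies of a variable $G$, it gives
\begin{equation}\label{eq:ros}
\|\overline G-\E G\|_s\le C\big(\sqrt{s/k}\,\|G\|_2+s\,k^{1/s-1}\|G\|_s\big).
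\end{equation}

\subsection{Proof of Theorem~\ref{thm:moment}}\label{sec:p1}

\begin{proof}
Fix $i$, and drop the index $i$ and the stars from the functions. Outside $S_i$ both $\w b$ and $b$ vanish, so fix $x\in S_i$. Let $X$ be a path of class $i$, and put $H_t=K_h(X_{\eta(t)}-x)$. Then $\w\zeta(x)$ and $\w{(b\zeta)}(x)$ are means of $N_i\in[cN,N]$ independent copies of
\[
G=\frac1{T-t_0}\int_{t_0}^TH_t\,dt\qquad\text{and}\qquad G=\frac1{T-t_0}\int_{t_0}^TH_t\,dX_t ,
\]
respectively. We treat the two cases together, with $\psi=1$ in the first and $\psi=b$ in the second.

\emph{Fluctuations.} We have $|H_t|\le C/h$, and $\E H_t^2\le C\int K_h^2\le C/h$ by Lemma~\ref{lm:density}. By \eqref{eq:bdg}, $\|G\|_2\le Ch^{-1/2}$ and $\|G\|_{2q}\le C\sqrt q/h$. Since $N^{1/q}=e$, inequality \eqref{eq:ros} yields
\[
\|\overline G-\E G\|_{2q}\le C(\sqrt q\,r+q^{3/2}r^2)\le C\sqrt q\,r .
\]

\emph{Bias.} We have $\E G=(T-t_0)^{-1}\int_{t_0}^T\E[H_t\psi(X_t)]\,dt$. As $K$ is Lipschitz, replacing $X_{\eta(t)}$ by $X_t$ changes this by at most $Ch^{-2}\sqrt{\Delta_n}\le Ch^{2\beta-1}$. Hence
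\begin{equation}\label{eq:bias}
\E G=\int K(v)\,(\psi\zeta)(x+hv)\,dv+O(h^{2\beta-1}).
\end{equation}
Now $\psi\zeta\in\Ho^\beta$ by Lemma~\ref{lm:density}, and $2\beta-1\ge\beta$. Taylor's formula and Assumption~\ref{ass:kernel} give $\E G=(\psi\zeta)(x)+O(h^\beta)$. Omitting the argument $x$, we have shown that
\begin{equation}\label{eq:delta}
\delta:=|\w\zeta-\zeta|+|\w{(b\zeta)}-b\zeta|\qquad\text{satisfies}\qquad\|\delta\|_{2q}\le C\sqrt q\,r .
\end{equation}

\emph{The ratio.} Put $D=\w{(b\zeta)}-b\,\w\zeta$. Then $|D|\le C\delta$ and
\begin{equation}\label{eq:ratio}
\w b-b=(D/\w\zeta)\,\one_{\w\zeta\ge m}-b\,\one_{\w\zeta<m}.
\end{equation}
On $\{\w\zeta<m\}$ we have $\delta\ge\min_I\zeta-m>0$. So $|\w b-b|\le C\delta$ in all cases, and \eqref{eq:delta} concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:p2}

\begin{proof}
We may assume that $N$ is large. Fix a typical $\mathbf y$, and include the learning sample and $Y$ in the initial $\sigma$-field of the new path $X$. With $H_t=\w b_i(X_{\xi(t)})-b_i^*(X_t)$,
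\begin{equation}\label{eq:Fdiff}
\w F^i-F^i=\int_0^TH_t\,dX_t-\int_0^T\Big(b_i^*(X_t)H_t+\frac12H_t^2\Big)dt .
\end{equation}
Since $X$ is independent of $\w b_i$, we can apply Theorem~\ref{thm:moment} conditionally on $X_{\xi(t)}$. As $b_i^*$ is Lipschitz, this gives
\begin{equation}\label{eq:H}
\|H_t\|_{2q}\le\sup_x\|\w b_i(x)-b_i^*(x)\|_{2q}+C\sqrt{q\Delta_n}\le C\sqrt q\,r .
\end{equation}
By \eqref{eq:bdg} and \eqref{eq:Fdiff}, $\|\w F^i-F^i\|_q\le Cqr$. Also $|\log(N_1/N_0)-\log(p_1^*/p_0^*)|\le Cr$, because $\mathbf y$ is typical. Thus, for some constant $C_1$,
\begin{equation}\label{eq:key}
\|\w L-L\|_q\le C_1qr .
\end{equation}

Take $\varepsilon=eC_1qr$. Markov's inequality gives $\Py(|\w L-L|>\varepsilon)\le e^{-q}=1/N$. By Hoeffding's inequality, the labels fail to be typical with probability at most $2e^{-2Nr^2}=2e^{-2/h}\le C/N$. Finally, $\w g\ne g^*$ implies $|L|\le|\w L-L|$. So \eqref{eq:excess} and \eqref{eq:LN} give
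\[
\mathcal E_N\le\varepsilon\,\P(0<|L|\le\varepsilon)+\P(|\w L-L|>\varepsilon)\le C_0\varepsilon^2+\frac CN\le C(1+C_0)\,q^2r^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

\begin{proof}
\emph{The model.} Choose an open interval $J\ni x_0$ whose closure lies in the interior of $I$, and a point $z\in J\setminus\{x_0\}$. Let $\chi$ be smooth, supported in $I$ and equal to $1$ on $J$. Set
\[
b_1^*(x)=-b_0^*(x)=\kappa(x-z)\chi(x),\qquad\log(p_1^*/p_0^*)=\kappa\big[(x_0-z)^2+T\big].
\]
For small $\kappa>0$, Assumptions~\ref{ass:reg} and~\ref{ass:sep} hold. If the path stays in $J$, then \eqref{eq:F} gives $L=\kappa(X_T-z)^2$. At time $T$, Brownian motion killed on leaving $J$ has a continuous positive density on $J$. By \eqref{eq:equiv}, for small $\varepsilon$,
\begin{equation}\label{eq:sqrt}
\P(\varepsilon\le L\le2\varepsilon)\ge c\sqrt\varepsilon .
\end{equation}
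So \eqref{eq:LN} fails.

From now on, $\beta>5/2$, $N$ is large, $\mathbf y$ is typical and $\varepsilon=N^{-1/2}=h^{\beta+1/2}$. We show that the bias of $\w F^i$ is too small to offset an ordinary fluctuation of $N_1/N_0$.

\emph{The bias of $\w b_i$.} We use the notation of Section~\ref{sec:p1}. The drifts are smooth, so Lemma~\ref{lm:density} gives $\psi\zeta\in\Ho^{\gamma+1}$. Since $\gamma\ge\beta$ and $2\beta-1\ge\beta+1$, formula \eqref{eq:bias} improves to $\E G=(\psi\zeta)(x)+O(h^{\beta+1})$. Hence $|\Ey D|\le Ch^{\beta+1}$.

Next, \eqref{eq:ratio} gives $|\w b-b-D/\zeta|\le C\delta^2$ on $S_i$. Indeed, if $\w\zeta\ge m$, the left side equals $|D||\zeta-\w\zeta|/(\zeta\w\zeta)$. Otherwise it is at most $C(1+\delta)$, and $\delta\ge c$. Therefore, by \eqref{eq:delta},
\begin{equation}\label{eq:smallbias}
\sup_x|\Ey\w b_i(x)-b_i^*(x)|\le C(h^{\beta+1}+qr^2)\le Ch^{\beta+1}.
\end{equation}

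\emph{The bias of $\w F^i$.} Average \eqref{eq:Fdiff} over the training paths, with $X$ fixed. The average commutes with the stochastic integral, because the part that depends on the sample is a finite sum. In the linear terms, $H_t$ becomes $\overline H_t=(\Ey\w b_i)(X_{\xi(t)})-b_i^*(X_t)$, and $\|\overline H_t\|_q\le Ch^{\beta+1}$ by \eqref{eq:smallbias} and \eqref{eq:bdg}. The averaged quadratic term has $L^q$ norm at most $Cqr^2$ by \eqref{eq:H}. Applying \eqref{eq:bdg} again,
\[
\big\|\Ey[\w F^i-F^i\mid X]\big\|_q\le C\sqrt q\,h^{\beta+1}=C\sqrt{qh}\,\varepsilon .
\]
Let $\mathcal A=\{\varepsilon\le L\le2\varepsilon\}$. By \eqref{eq:sqrt}, $\P(\mathcal A)\ge cN^{-1/4}\ge1/N$, so $\P(\mathcal A)^{-1/q}\le e$. H\"older's inequality now gives
\begin{equation}\label{eq:onA}
\big|\Ey[(\w F^i-F^i)\one_{\mathcal A}]\big|\le C\sqrt{qh}\,\varepsilon\,\P(\mathcal A),\qquad\text{where }qh\to0 .
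\end{equation}

\emph{The risk.} Suppose in addition that $\log(N_1/N_0)\le\log(p_1^*/p_0^*)-4\varepsilon$. By the central limit theorem, the typical label vectors with this property have total probability at least $c$. For each of them, \eqref{eq:onA} and the bound $L\le2\varepsilon$ on $\mathcal A$ give $\Ey[\w L\one_{\mathcal A}]\le-\varepsilon\P(\mathcal A)$.

Let $\mathcal A'=\mathcal A\cap\{\w L<0\}$. On this event $-\w L\le|\w L-L|$. By H\"older's inequality and \eqref{eq:key},
\[
cN^{-3/4}\le\varepsilon\P(\mathcal A)\le\Ey[-\w L\one_{\mathcal A'}]\le C_1qr\,\Py(\mathcal A')^{1-1/q}.
\]
The number $u=cN^{-3/4}/(C_1qr)$ is at least $1/N$. Hence $\Py(\mathcal A')\ge u^{q/(q-1)}\ge e^{-2}u$. On $\mathcal A'$ we have $\w g\ne g^*$ and $L\ge\varepsilon$. So \eqref{eq:excess} gives $\mathcal E_N\ge cN^{-5/4}/(qr)$, which is the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

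\begin{proof}
We use Le Cam's two-point method \cite[Chapter 2]{T}. Let $\chi$ be smooth and supported in $I$, with $|\chi|\le1=\chi(x_0)$. Let $a=\kappa N^{-1/2}$ with $\kappa>0$ small. Consider the two models with $p_1^*=1/2$ and drift pairs $(0,a\chi)$ and $(a\chi,0)$. Both belong to $\mathbf F(\beta,R)$.

Let $Q$ be the law of the diffusion with drift $a\chi$, and let $v$ be its total variation distance from $\Wi$. The two risks of any classifier add up to $1$, and both Bayes risks equal $(1-v)/2$. So the two excess risks add up to $v$.

The Kullback--Leibler divergence between $Q$ and $\Wi$ is at most $a^2T/2$ in either order. The divergence between the two laws of the sample is thus at most $\kappa^2T/2$. By Pinsker's inequality, these laws are within total variation distance $1/2$ when $\kappa^2T\le1$. The two mean excess risks then add up to at least $v/2$. Finally, Girsanov's formula and Fatou's lemma give
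\[
\liminf_{a\to0}\frac{2v}a=\liminf_{a\to0}\frac1a\,\E_\Wi\Big|\frac{dQ}{d\Wi}-1\Big|\ge\E_\Wi\Big|\int_0^T\chi(X_t)\,dX_t\Big|>0 .
\]
Hence $v\ge cN^{-1/2}$ if $\kappa$ is small enough.
\end{proof}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lm:density}}

\begin{proof}
We drop the index $i$ and the stars. Apply \eqref{eq:F} on $[0,t]$ and condition on the endpoint. This gives the formula of \cite{DF},
\[
\Gamma_t(y)=\frac{e^{-(y-x_0)^2/(2t)}}{\sqrt{2\pi t}}\;e^{\int_{x_0}^yb}\;\E\exp\Big(-\int_0^tV\big(x_0+\tfrac ut(y-x_0)+\omega_u\big)\,du\Big),
\]
where $\omega$ is a Brownian bridge from $0$ to $0$ on $[0,t]$. The last two factors are bounded above and away from zero. This proves the upper bound on $\Gamma_t$ and the lower bound on $\zeta$. Also, the integrand in $du$, as a function of $y$, is bounded in the algebra $\Ho^{\beta-1}$ uniformly in $u$ and $\omega$. Hence $\Gamma_t\in\Ho^{\beta-1}$.

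Now take expectations in Tanaka's formula for $(X_t-y)^+$ on $[t_0,T]$. By the occupation formula, the mean local time at $y$ is $(T-t_0)\zeta(y)$ for almost every $y$. So the continuous version of $\zeta$ is
\[
\zeta(y)=\frac2{T-t_0}\,\E\big[(X_T-y)^+-(X_{t_0}-y)^+\big]-2\int_y^\infty b\,\zeta .
\]
The expectation and its first derivative are bounded in $y$, and its second derivative is $\Gamma_T-\Gamma_{t_0}$. It therefore lies in $\Ho^{\beta+1}$. Since $b\in\Ho^\beta$ has compact support, the identity shows that $\zeta\in\Ho^k$ implies $\zeta\in\Ho^{k+1}$ for each integer $0\le k\le\beta$. Starting from $k=0$, we obtain $\zeta\in\Ho^\beta$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:margin}}

Put $\Psi(x)=\int_{x_0}^x(b_1^*-b_0^*)$ and $A_t=\int_0^tU(X_u)\,du$. By \eqref{eq:F}, $L=\Lambda-a$, where
\[
\Lambda=\Psi(X_T)-A_T,\qquad a=\log(p_0^*/p_1^*).
\]
By \eqref{eq:equiv}, it suffices to prove $\Wi(|\Lambda-a|\le\varepsilon)=O(\varepsilon)$. So let $X$ be a Brownian motion started at $x_0$ and defined for all $t\ge0$.

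\begin{proof}[Proof of (i)]
The distribution function of $\Lambda$ under $\Wi$ is monotone and does not depend on $p_1^*$. By Lebesgue's theorem it has a finite derivative at almost every $a$, and at such a point the required bound holds. The map $p_1^*\mapsto a$ is a diffeomorphism.
\end{proof}

\begin{proof}[Proof of (ii)]
By non-degeneracy, we can choose $z_-<y_-<x_0<y_+<z_+$ such that $U$ is almost everywhere constant on neither $(y_-,x_0)$ nor $(x_0,y_+)$. Every path either ends in $[y_-,y_+]$ or reaches one of the points $y_\pm$ before time $T$.

\emph{Paths ending in $[y_-,y_+]$.} On this interval $|\Psi'|\ge c$, so $\Psi$ has an inverse there that extends to a Lipschitz function $\theta$ on $\R$. Set $Z_t=X_t-\theta(a+A_t)$. If $X_T\in[y_-,y_+]$ and $|\Lambda-a|\le\varepsilon$, then
\[
|Z_T|=|\theta(\Psi(X_T))-\theta(a+A_T)|\le C\varepsilon .
\]
The process $Z$ is a Brownian motion with an adapted drift bounded by a constant $M$. Such processes are known to have bounded densities \cite{BK}, and we only need the following direct estimate. Let $B=\int\mathrm{sgn}(Z)\,dX$ with $\mathrm{sgn}(0)=-1$, which is a Brownian motion. Tanaka's formula on $[u,T]$, for each $u$, gives
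\[
|Z_T|\ge\max_{0\le u\le T}\big(B_T-B_u-M(T-u)\big).
\]
By time reversal, the right side has the law of $\max_{u\le T}(B_u-Mu)$. With $\mathcal N$ the standard normal distribution function, this maximum has distribution function
\[
x\mapsto\mathcal N\Big(\frac{MT+x}{\sqrt T}\Big)-e^{-2Mx}\,\mathcal N\Big(\frac{MT-x}{\sqrt T}\Big),\qquad x\ge0,
\]
which is $O(x)$. So these paths contribute $O(\varepsilon)$.

\emph{Paths reaching $y_\pm$.} By symmetry, consider $y=y_+$, and let $\tau$ be its hitting time. We show below that $(\tau,A_\tau)$ has a bounded density $\rho$ on $\R^2$. The path $X'=X_{\tau+\cdot}$ is independent of $(\tau,A_\tau)$. On $\{\tau\le T\}$, the variable $\Lambda+A_\tau$ is a function of $\tau$ and $X'$. Fixing $X'$ and integrating first over the second argument of $\rho$, we get
\[
\Wi(\tau\le T,\ |\Lambda-a|\le\varepsilon)\le2\varepsilon T\sup\rho .
\]

\emph{The density of $(\tau,A_\tau)$.} By Fourier inversion on $\R^2$, it suffices to prove
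\begin{equation}\label{eq:fourier}
\big|\E\,e^{\mathrm i(\lambda\tau+\mu A_\tau)}\big|\le C\,|(\lambda,\mu)|^{-3}.
\end{equation}
Let $d=y-x_0$, let $\ell(u)$ be the local time of $X$ at level $y-u$ up to time $\tau$, and put $w(u)=\lambda+\mu U(y-u)$. Then $\lambda\tau+\mu A_\tau=\int_0^\infty w\ell$. The first Ray--Knight theorem (see \cite[Theorem 5.1]{SY}) states that $\ell$ is a squared Bessel process started at $0$, of dimension $2$ on $[0,d]$ and of dimension $0$ afterwards. We may thus take $\ell(u)=|\mathbf B_u|^2$ on $[0,d]$, with $\mathbf B$ a planar Brownian motion. The rest of $\ell$ is then a function of $\mathbf B_d$ and of an independent noise.

Let $f_1,f_2,f_3\in\mathcal C_c^\infty(0,d)$ have disjoint supports and satisfy $\int f_k'^2=1$. The vectors $\mathbf n_k=\int_0^df_k'\,d\mathbf B$ are independent standard Gaussians in $\R^2$. They are uncorrelated with $\widetilde{\mathbf B}=\mathbf B-\sum_kf_k\mathbf n_k$, hence independent of it, and $\widetilde{\mathbf B}_d=\mathbf B_d$. Given $\widetilde{\mathbf B}$ and the noise,
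\[
\int_0^\infty w\ell=\sum_{k=1}^3\big(\alpha_k|\mathbf n_k|^2+\mathbf v_k\cdot\mathbf n_k\big)+\text{constant},\qquad\alpha_k=\int_0^dwf_k^2 ,
\]
with fixed vectors $\mathbf v_k$. A real standard Gaussian $G$ satisfies $|\E e^{\mathrm i(\alpha G^2+vG)}|\le(1+4\alpha^2)^{-1/4}$ for all real $\alpha,v$. So the left side of \eqref{eq:fourier} is at most $\prod_{k=1}^3(1+4\alpha_k^2)^{-1/2}$.

It remains to choose the $f_k$. Fix a unit vector $(\lambda,\mu)$. Since $U$ is not almost everywhere constant on $(x_0,y)$, the function $w$ is nonzero on a subset of $(0,d)$ of positive measure. Take for the $f_k$ narrow bumps at three distinct Lebesgue points of $w$ where $w\ne0$. Then every $\alpha_k$ is nonzero. As $\alpha_k$ is linear in $(\lambda,\mu)$, the same $f_k$ give $|\alpha_k|\ge c|(\lambda,\mu)|$ on an open cone around this direction. Finitely many such cones cover $\R^2\setminus\{0\}$, which proves \eqref{eq:fourier}.
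\end{proof}

\end{document}
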